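\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{a4wide}

\newcommand{\lm}{\underline{\lambda}}
\newcommand{\lp}{\bar{\lambda}}
\newcommand{\eps}{\epsilon}
\newcommand{\GM}{\operatorname{GM}}
\newcommand{\arcosh}{\operatorname{arcosh}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newenvironment{st}[1]{\par\medskip\noindent\textbf{#1:}\itshape}{\par\medskip}
\newenvironment{pf}[1][Proof]{\par\noindent\underline{#1:}}{\hfill$\square$\par\medskip}

\begin{document}

\title{Long monotone gain cycles accelerate symmetric linear maps\\ despite clock offsets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
One memory slot per agent optimally accelerates a symmetric linear iteration whose nonzero spectrum is only known to lie in an interval, with endpoint ratio $\kappa$. Periodic gains approach the same rate without memory, if all agents agree on their position in the cycle. We allow these positions to differ by fixed offsets of up to $s$ steps, and take $\kappa\geq100$. In exact arithmetic, the Chebyshev gains in increasing order still approach the optimal rate as the period grows, and a period of order $s\sqrt\kappa\log\kappa$ gives half the optimal exponent. Every periodic schedule needs a period of order at least $s\sqrt\kappa$ for this. For large period and $\kappa$, an ordering of the Chebyshev gains needs the logarithm merely to converge, and it must amplify some perturbations exponentially in $\sqrt\kappa$.
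\end{abstract}

\section{Main results \& related work}

\subsection{Motivating question: a clock instead of a memory}

Suppose that $N$ agents solve $Ax=b$ by iterating $x(t+1)=x(t)+\alpha(b-Ax(t))$, agent $k$ being in charge of $x_k$. Consensus is the case where $A$ is a graph Laplacian and $b=0$. Let $A$ be symmetric with nonzero eigenvalues in $[\lm,\lp]$, and put $\kappa=\lp/\lm$. The best constant gain, and the best scheme with one memory slot per agent \cite{Polyak,MGS}, guarantee respectively the convergence factors
$$\mu=\frac{\kappa-1}{\kappa+1}\qquad\text{and}\qquad\nu_*=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\,.$$
Sarlette \cite{Sar} proved that further slots do not improve on $\nu_*$. What can still be improved is the equipment needed to reach $\nu_*$.

The natural candidate is to remove the slot and let $\alpha$ vary periodically, which approaches $\nu_*$ as well \cite{Young}. Section 1.3 of \cite{Sar} leaves the comparison of these two resources open, and points to one difference between them. The memory scheme only needs the agents to tick together. The periodic scheme apparently also needs them to know which tick it is. We therefore ask:

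\smallskip
\noindent\textbf{\emph{Can the memory slot be dropped if the agents' counters disagree?}}
\smallskip

\noindent For fixed, bounded disagreement it can, at a price that we quantify. The ordering of the gains that achieves this is the one that numerical analysts avoid, while a standard recommended ordering can diverge when one agent is a single tick ahead.

\subsection{Formal results}

A \emph{schedule} is a real $T$-periodic sequence $(\alpha_t)_{t\in\mathbb Z}$. Agent $k$ reads it with an unknown constant offset $\phi_k\in\{0,1,\dots,s\}$:
\begin{equation}\label{eq:dyn}
x_k(t+1)=x_k(t)+\alpha_{t+\phi_k}\,\big(b-Ax(t)\big)_k\,.
\end{equation}
The following is assumed throughout the paper.

\begin{st}{Assumption 1}
The matrix $A\neq0$ is real symmetric, its nonzero eigenvalues lie in a known interval $[\lm,\lp]\subset(0,\infty)$ with $\kappa=\lp/\lm\geq100$, and $Ax_\star=b$ for some $x_\star$.
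\end{st}

As in \cite{Sar}, $A$ may be singular, and some of our lower bounds use this. The error $e(t)=A^{1/2}(x(t)-x_\star)$ lies in the range of $A$. Its norm is between $\sqrt{\lm}$ and $\sqrt{\lp}$ times the distance from $x(t)$ to the solution set. Over one period we have $e(T)=We(0)$, for a linear map $W$ on that range.

\begin{st}{Definition 2}
The \emph{guarantee} $\nu_s=\nu_s(\alpha)$ of a schedule is the supremum of $\rho(W)^{1/T}$ over all $N$, all $A$ satisfying Assumption 1 and all offsets in $\{0,\dots,s\}$, where $\rho$ is the spectral radius. The \emph{peaking} of the schedule is
$$\Pi=\sup_{t\in\mathbb Z,\ \ell\geq0}\ \max_{\lambda\in[\lm,\lp]}\ \Big|\prod_{u=t}^{t+\ell-1}(1-\alpha_u\lambda)\Big|\,.$$
\end{st}

Thus $\Pi$ is the largest factor by which the iteration without offsets can amplify a perturbation, such as a rounding error. Put
$$c=\tfrac12(\lp+\lm),\qquad d=\tfrac12(\lp-\lm),\qquad w(\theta)=c+d\cos\theta\,.$$
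The \emph{Chebyshev gains} are the numbers $1/w\big((t+\tfrac12)\pi/T\big)$ for $t=0,\dots,T-1$. They increase with $t$ and do not depend on $s$.

\begin{st}{Theorem 3}
Let $1\leq s\leq T/4$ and let $\alpha_0<\dots<\alpha_{T-1}$ be the Chebyshev gains. For every $N$, every $A$ satisfying Assumption 1 and all offsets in $\{0,\dots,s\}$,
$$\|W\|\ \leq\ \kappa^{s+1}\,(2T/s)^{12s}\;\nu_*^{\,T}\,.$$
Hence $\nu_s\to\nu_*$ when $s/T\to0$ at fixed $\kappa$, and $\nu_s\leq\sqrt{\nu_*}$ whenever $T\geq25\,s\sqrt\kappa\log\kappa$.
\end{st}

The next result limits what any choice of gains can do, negative gains included.

\begin{st}{Theorem 4}
There is an absolute constant $C$ such that every schedule satisfies the following.\\
\textbf{(a)} If $1\leq s\leq T$, then $\log(1/\nu_s)\leq CT/(s\kappa)$. If $s\geq T-1$, then $\nu_s\geq\mu$.\\
\textbf{(b)} If $\Pi\leq\kappa^k$ with $k\geq1$, then $\log(1/\nu_1)\leq\big(1-\frac1{Ck^2}\big)\log(1/\nu_*)$.
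\end{st}

Since $\log(1/\nu_*)$ is of order $1/\sqrt\kappa$, part (a) shows that the period in Theorem 3 is optimal up to the factor $\log\kappa$. Part (b) shows that no family of schedules combines a rate tending to $\nu_*$, bounded peaking, and tolerance of a one-tick offset. For the Chebyshev gains both statements can be sharpened.

\begin{st}{Theorem 5}
There is an absolute constant $C$ with the following property. Let $T,\kappa\geq C$ and $1\leq s\leq T$, and let $\alpha_0,\dots,\alpha_{T-1}$ be the Chebyshev gains in any order. If $\nu_s\leq1$, then
$$\textbf{(a)}\quad T\geq \frac{s\sqrt\kappa\,\log\kappa}{C}\,,\qquad\qquad\textbf{(b)}\quad\Pi\geq\exp(\sqrt\kappa/C)\,.$$
\end{st}

In this class the critical period is therefore exactly of order $s\sqrt\kappa\log\kappa$. Below it every ordering diverges on some instance, and above it the increasing ordering accelerates on all instances.

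\begin{st}{Remark 6}
In consensus, \eqref{eq:dyn} need not preserve the average. The average is preserved if the counters belong to the links, each link multiplying its weight by its own current gain. Theorem 3 covers this variant too: in Section \ref{sec:ref}, take for $A_j$ the Laplacian of the links with offset $j$, restricted to the range of the full Laplacian.
\end{st}

\subsection{Related approaches}

\paragraph{Local memory} The optimality of one slot was rederived from gain margins by Yi, Chai and Zhang \cite{YCZ}. Dai, Yi and Chai \cite{DYC} extended it to agents that also store past information from their neighbors. These schemes are time-invariant, so offsets have no effect on them.

\paragraph{Periodic gains} The use of Chebyshev gains is classical \cite{Young}, and polynomial filtering brings the same idea to consensus \cite{KF}. With a common counter the steps commute, so their order does not affect the rate. It does affect the peaking. Lebedev and Finogenov \cite{LF} introduced a numerically stable ordering, for which the bounds of Agarwal, Goel and Zhang \cite{AGZ} give $\Pi\leq\kappa$. In particular, Theorem 4(b) is false with $\nu_0$ in place of $\nu_1$.

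\paragraph{Perturbed and asynchronous iterations} The closest robustness results that we know concern additive errors \cite{AGZ} and variations of the matrix \cite{PT}. The latter work shows that every ordering of the Chebyshev gains is more sensitive than suitable recurrences with memory. Chow, Frommer and Szyld \cite{CFS} study first and second order Richardson iterations run asynchronously. In \eqref{eq:dyn} the data are exact and current, but the update matrices do not commute, so there is no decomposition into scalar modes. We know of no earlier analysis of this model.

\paragraph{Tools} Solving a difference equation through a factorization problem on a vertical line is an established method, see Krichever \cite{Kri}. We combine it with the exponential representation of Herglotz functions \cite{AD} to obtain a bound that is independent of the dimension. Lemma 13 is in the spirit of Herman's subharmonicity argument \cite{Her} and of Kingman's convexity theorem \cite{Kin}. The random signs in Section \ref{sec:period} are used as in Stein's maximal principle \cite{Ste}.

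\section{Proof, first part: reformulation}\label{sec:ref}

We write $y_0=\log(1/\nu_*)$. Then $\cosh y_0=c/d$ and, since $\kappa\geq100$,
\begin{equation}\label{eq:y0}
2/\sqrt\kappa\ \leq\ y_0\ \leq\ \sinh y_0\ \leq\ 2.1/\sqrt\kappa\,.
\end{equation}

\subsection{Grouping the agents by offset}

Call a family $A_0,\dots,A_s$ of real symmetric positive semidefinite matrices \emph{admissible} if $B=\sum_jA_j$ has all its eigenvalues in $[\lm,\lp]$. For such a family put
$$M_t=I-{\textstyle\sum_{j=0}^s}\,\alpha_{t+j}A_j\,.$$
An \emph{$i$-average} of $\alpha$ is a schedule $\gamma_t=\sum_{j=0}^i a_j\alpha_{t+j}$ with $a_j\geq0$ and $\sum_j a_j=1$.

\begin{st}{Proposition 7}
\textbf{(a)} Up to isometry, the maps $W$ of Definition 2 are exactly the products $M_{T-1}\cdots M_0$ of admissible families.
\textbf{(b)} If $\gamma$ is an $i$-average of $\alpha$, then $\nu_r(\gamma)\leq\nu_{r+i}(\alpha)$.
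\end{st}

\begin{pf}
(a) Let $P_j$ be the coordinate projection onto the agents with offset $j$, and restrict $A_j=A^{1/2}P_jA^{1/2}$ to the range of $A$. This family is admissible and $e(t+1)=M_te(t)$. Conversely, given a family, stack the matrices $A_j^{1/2}$ into $V=[A_0^{1/2};\dots;A_s^{1/2}]$. Take $A=VV^\top$ and give offset $j$ to the $j$th block of coordinates. The nonzero eigenvalues of $A$ are those of $V^\top V=B$. The vector $V^\top(x-x_\star)$ is an isometric image of $e$, and it evolves by $M_t$.

(b) If $(A_j)$ is admissible then so is $A'_n=\sum_j a_{n-j}A_j$, and $\sum_j\gamma_{t+j}A_j=\sum_n\alpha_{t+n}A'_n$.
\end{pf}

We use two classical facts about a polynomial $p$ of degree at most $n$ on an interval $[a_1,a_2]$. Chebyshev's inequality says that $\max|p|$ is at least $2((a_2-a_1)/4)^n$ times the modulus of the coefficient of $z^n$. The Bernstein--Walsh inequality says that, for all $z\in\mathbb C$,
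$$|p(z)|\leq e^{ng(z)}\max_{[a_1,a_2]}|p|\,,\qquad g(z)=\arcosh\frac{|z-a_1|+|z-a_2|}{a_2-a_1}\,.$$
From now on $g$ refers to $[\lm,\lp]$. Let $p_\gamma(z)=\prod_{t=0}^{T-1}(1-\gamma_tz)$, so that $\nu_0(\gamma)^T=\max_{[\lm,\lp]}|p_\gamma|$. By Proposition 7(b), every $s$-average $\gamma$ of $\alpha$ satisfies
\begin{equation}\label{eq:BW}
|p_\gamma(z)|\leq\nu_s(\alpha)^T\,e^{Tg(z)}\qquad\text{for all }z\in\mathbb C\,.
\end{equation}
At $z=0$ this gives the classical bound $\nu_s\geq\nu_*$.

\subsection{Reduction to one sweep}

Until the end of Section \ref{sec:sweep} we use the schedule of Theorem 3, and we set
$$\eps=\pi/T,\qquad\delta=s\eps\leq\pi/4,\qquad U=M_{T-s-1}\cdots M_0\,.$$
The product $U$ covers the steps before any agent restarts the cycle.

\begin{st}{Claim 8 {\normalfont[to be proved]}}
If an admissible family has all eigenvalues of $B$ strictly below $w(\delta)$, then $\|U\|\leq2\,(2T/s)^{9s}\,\nu_*^T$.
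\end{st}

\begin{st}{Proposition 9}
Claim 8 implies Theorem 3.
\end{st}

\begin{pf}
Given any admissible family, put $E_j=B^{-1/2}A_jB^{-1/2}$ and $B(z)=cI+z(B-cI)$. Let $Q(z)$ be the product of the matrices $I-\sum_j\alpha_{t+j}E_jB(z)$, with the same indices and order as in $U$. It is a matrix polynomial of degree at most $T$.

For $z\in[-1,1]$ the family $B(z)^{1/2}E_jB(z)^{1/2}$ is admissible with sum $B(z)$, and its product $U$ equals $B(z)^{1/2}Q(z)B(z)^{-1/2}$. This conjugation changes norms by a factor at most $\sqrt\kappa$. Claim 8 applies when $|z|<\cos\delta$, and $z=1$ gives the original family. Apply the Bernstein--Walsh inequality on $[-\cos\delta,\cos\delta]$ to $v_1^\top Q(z)v_2$, for unit vectors $v_1,v_2$. Since $T\arcosh(1/\cos\delta)\leq T\tan\delta\leq4s$ and $2T/s\geq8$, we obtain
$$\|U\|\leq2e^{4s}\kappa\,(2T/s)^{9s}\nu_*^T\leq\kappa\,(2T/s)^{12s}\nu_*^T\,.$$
All gains lie in $(0,1/\lm]$, so each of the remaining $s$ factors of $W$ has norm at most $\kappa$. This proves the bound on $\|W\|$. It gives
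$$0\leq\log(\nu_s/\nu_*)\leq\tfrac sT\big(2\log\kappa+12\log(2T/s)\big)\,.$$
The right side decreases to $0$ as $T/s$ grows. At $T/s=25\sqrt\kappa\log\kappa$ we have $\log(2T/s)\leq1.7\log\kappa$, so it is at most $1/\sqrt\kappa\leq y_0/2$.
\end{pf}

\section{Proof, second part: analyzing the sweep in complex time}\label{sec:sweep}

Many factors of $U$ have norm far above $1$, and we cannot rearrange them. We instead extend a trajectory to complex times. Its two endpoints can then be compared with its value at $i\infty$, using only the \emph{arguments} of certain scalar quantities.

Fix a family as in Claim 8 and define
$$M(\theta)=I-\sum_{j=0}^s\frac{A_j}{w(\theta+j\eps)}\,,$$
so that $M_t=M((t+\frac12)\eps)$ for $0\leq t<T-s$. We have
\begin{equation}\label{eq:w}
w(\vartheta+iy)=c+d\cos\vartheta\cosh y-i\,d\sin\vartheta\sinh y\,.
\end{equation}
The zeros of $w$ are $\pi\pm iy_0$ modulo $2\pi$. Hence $M$ is holomorphic for $-\pi<\Re\theta<\pi-\delta$. As $|\Im\theta|\to\infty$, both $M-I$ and $M'$ are $O(e^{-|\Im\theta|})$. Moreover $|w(j\eps+iy)|\geq w(\delta)$ for $0\leq j\leq s$, so
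\begin{equation}\label{eq:acc}
\tfrac12\big(M(iy)+M(iy)^*\big)\ \succeq\ I-B/w(\delta)\ \succ\ 0\qquad\text{for all }y\in\mathbb R\,.
\end{equation}

\subsection{Extending a trajectory}

We need the classical factorization theorem for H\"older matrix functions, see \cite{CG}.

\begin{st}{Property 10}
A H\"older continuous, invertible matrix function $G$ on the unit circle can be written $G(\zeta)=G_+(\zeta)\operatorname{diag}(\zeta^{k_1},\dots,\zeta^{k_n})\,G_-(\zeta)$ with integers $k_i$. Here $G_+^{\pm1}$ are holomorphic inside the circle, $G_-^{\pm1}$ are holomorphic outside it including at $\infty$, and all are continuous up to the circle.
\end{st}

If $G+G^*\succ0$ everywhere, then all $k_i$ vanish. Indeed, suppose $k_i>0$ and let $f$ be the $i$th column of $G_-^{-1}$. Then $f$ has only nonpositive Fourier frequencies and $Gf$ has only positive ones, so $f^*Gf$ has mean zero, a contradiction. Thus all $k_i\leq0$. Their sum is the winding number of $\det G$, which is zero because the segment from $G$ to $I$ consists of invertible functions.

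\begin{st}{Lemma 11}
For every real vector $x_0$ there is a vector function $x(\theta)$, continuous on the strip $-\eps/2\leq\Re\theta<\pi-\delta+\eps/2$ and holomorphic inside, such that $x(0)=x_0$, $x(\bar\theta)=\overline{x(\theta)}$ and
\begin{equation}\label{eq:diff}
x(\theta+\eps/2)=M(\theta)\,x(\theta-\eps/2)\qquad\text{for }0\leq\Re\theta<\pi-\delta\,.
\end{equation}
As $\Im\theta\to+\infty$, it tends uniformly to a constant vector $x_\infty$.
\end{st}

\begin{pf}
The map $\omega=e^{2\pi i\theta/\eps}$ sends $0<\Re\theta<\eps/2$ onto the upper half-plane and $-\eps/2<\Re\theta<0$ onto the lower one. Both points $\pm\eps/2+iy$ go to $-e^{-2\pi y/\eps}$. Define $G(-e^{-2\pi y/\eps})=M(iy)$, and $G=I$ on $[0,\infty]$.

Near $\omega=0$ we have $G'(\omega)=O(|\omega|^{\eps/2\pi-1})$, and the same holds near $\infty$ in the variable $1/\omega$. After a M\"obius map from the upper half-plane to the disc, $G$ is therefore H\"older continuous on the circle. By \eqref{eq:acc} and Property 10, $G=G_+G_-$.

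Put $X(\theta)=G_+(\omega)$ for $0\leq\Re\theta\leq\eps/2$ and $X(\theta)=G_-(\omega)^{-1}$ for $-\eps/2\leq\Re\theta\leq0$. The two definitions agree wherever $G=I$, in particular on the imaginary axis and at $\pm i\infty$. So $X$ is invertible, is holomorphic by Morera's theorem, has limits at $\pm i\infty$, and satisfies $X(\eps/2+iy)=M(iy)X(-\eps/2+iy)$.

Take $x(\theta)=X(\theta)X(0)^{-1}x_0$. Since $\overline{M(\bar\theta)}=M(\theta)$, we may replace $x$ by $\frac12(x(\theta)+\overline{x(\bar\theta)})$. Finally extend $x$ to the right by \eqref{eq:diff}, one strip at a time. The finitely many pieces agree on their common boundaries, and they have the same limit because $M\to I$.
\end{pf}

By \eqref{eq:diff}, $x(\pi-\delta)=Ux_0$.

\subsection{Reading norms from angles}

Let $0\leq\Re\theta<\pi$ and $\Im\theta>0$. For $0<\lambda\leq\lp$ put
$$\Xi(\lambda,\theta)=-\arg\big(1-\lambda/w(\theta)\big)\in[0,\pi)\,,$$
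where the range follows from \eqref{eq:w}. This is the angle at $w(\theta)$ of the triangle with vertices $0,\lambda,w(\theta)$, so it is nondecreasing in $\lambda$. For $0\leq a<\pi-\delta$ and $y>0$, let $\xi_-(a,y)$ and $\xi_+(a,y)$ be the minimum and maximum of $\Xi(\lambda,a+j\eps+iy)$, over $0\leq j\leq s$ and over $\lambda$ between the extreme eigenvalues of $B$.

\begin{st}{Lemma 12}
The function of Lemma 11 satisfies
\begin{align}
|x(a)|&\leq|x_\infty|\,\exp\Big(-\frac1\eps\int_0^\infty\xi_-(a,y)\tanh(Ty)\,dy\Big)\qquad(0\leq a<\pi-\delta),\label{eq:up}\\
|x_\infty|&\leq|x(0)|\,\exp\Big(\frac1\eps\int_0^\infty\xi_+(0,y)\,dy\Big)\,.\label{eq:low}
\end{align}
\end{st}

\begin{pf}
On $|\Re u|\leq\eps/2$ consider the scalar function
$$h(u)=x(a-u)^\top x(a+u)\,.$$
It is even, bounded, holomorphic inside, and tends to $|x_\infty|^2$ at $\pm i\infty$. We examine it on the three sides of the half-strip $0<\Re u<\eps/2$, $\Im u>0$.

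(i) On the imaginary axis, $h(iy)=|x(a+iy)|^2\geq0$.

(ii) On $[0,\eps/2]$, $h$ is real.

(iii) By \eqref{eq:diff}, $h(\eps/2+iy)=z^*M(a+iy)z$ with $z=x(a-\eps/2+iy)$. If $z\neq0$, put $\lambda_j=z^*A_jz/|z|^2\geq0$. Then $\lambda=\sum_j\lambda_j$ lies between the extreme eigenvalues of $B$, and
$$h(\eps/2+iy)=|z|^2\sum_j\frac{\lambda_j}{\lambda}\Big(1-\frac{\lambda}{w(a+j\eps+iy)}\Big)\,.$$
A sector of opening less than $\pi$ is convex, so $\xi_-(a,y)\leq-\arg h(\eps/2+iy)\leq\xi_+(a,y)$.

The substitution $v=\sin^2(Tu)$ maps the half-strip onto the upper half-plane, and its three sides onto $(-\infty,0]$, $[0,1]$ and $[1,\infty)$. Write $f(v)=h(u)$. This bounded function has $\Im f\leq0$ on the real line, hence in the half-plane. If $f\equiv0$, then $x(a)=x_\infty=0$ and there is nothing to prove.

Otherwise $f$ is a positive constant or has $\Im f<0$ inside. In both cases $-\log f$ is holomorphic, with imaginary part $\xi=-\arg f\in[0,\pi]$. The boundary values of $f$ are nonzero almost everywhere, so $\xi=0$ almost everywhere on $(-\infty,0)$. The Schwarz formula for a bounded imaginary part gives
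$$-\log f(v)=\text{const}+\frac1\pi\int_0^\infty\Big(\frac1{\tau-v}-\frac{\tau}{1+\tau^2}\Big)\xi(\tau)\,d\tau\,,$$
which extends by continuity to $v<0$. Subtract the values at $v=-R$ and $v=-r$, and let $R\to\infty$ and $r\to0$. By monotone convergence,
$$|x(a)|^2=|x_\infty|^2\exp\Big(-\frac1\pi\int_0^\infty\xi(\tau)\,\frac{d\tau}{\tau}\Big)\,.$$
For $\tau>1$ we have $\tau=\cosh^2(Ty)$ and $d\tau/(\pi\tau)=(2/\eps)\tanh(Ty)\,dy$. Discarding the integral over $(0,1)$ and using (iii) gives \eqref{eq:up}.

When $a=0$, \eqref{eq:acc} and evenness give $\Re h\geq0$ on both lines $\Re u=\pm\eps/2$, hence between them. Thus $h\geq0$ on $[0,\eps/2]$, the integral over $(0,1)$ vanishes, and (iii) gives \eqref{eq:low}.
\end{pf}

\subsection{Proving Claim 8}

It remains to estimate two scalar integrals. Put $L=\log(2T/s)$.

\paragraph{Start of the sweep} Let $w=w(\vartheta+iy)$ with $0\leq\vartheta\leq\delta$, and let $\lambda<w(\delta)$. From \eqref{eq:w} and $1\leq c/(d\cos\delta)\leq1.5$ we get
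$$|\Im w|\leq d\sin\delta\sinh y,\qquad\Re w-\lambda\geq d\cos\delta\,(\cosh y-1),\qquad\frac{\lambda}{\Re w}\leq\frac{2.5}{1+\cosh y}\,.$$
The angle $\Xi$ is therefore less than $\pi/2$, and
$$\tan\Xi=\frac{\lambda|\Im w|}{|w|^2-\lambda\Re w}\leq\frac{\lambda|\Im w|}{\Re w\,(\Re w-\lambda)}\leq\frac{2.5\tan\delta}{\sinh y}\leq\frac{4\delta}{\sinh y}\,.$$
Splitting the integral at $y=4\delta$ gives $\int_0^\infty\xi_+(0,y)\,dy\leq4\delta(\pi/2+\log\coth2\delta)$. This is at most $4\delta L$, because $e^{\pi/2}\coth2\delta\leq e^{\pi/2}(1+\frac{T}{2\pi s})\leq2T/s$. So \eqref{eq:low} yields
\begin{equation}\label{eq:start}
|x_\infty|\leq(2T/s)^{4s}\,|x_0|\,.
\end{equation}

\paragraph{End of the sweep} Let $a=\pi-\delta'$ with $\delta<\delta'\leq1$, and let $0<y<y_0$. The relevant points are
$$w=w(\pi-\vartheta+iy)=d\big(\cosh y_0-\cosh(y+i\vartheta)\big),\qquad0<\vartheta\leq\delta'\,.$$
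We bound the two other angles of the triangle $0,\lm,w$. The angle at $0$ is acute. By convexity of $\cosh$, its tangent is at most
$$\frac{\vartheta\sinh y}{\cosh y_0-\cosh y}\leq\frac{\delta'}{y_0-y}\,.$$
Since $\lm-w=2d\sinh^2\frac{y+i\vartheta}2$, the angle at $\lm$ is $2\arctan(\tan\frac\vartheta2\coth\frac y2)\leq2\arctan(2\delta'/y)$. Hence
$$\xi_-(a,y)\geq\pi-\arctan\frac{\delta'}{y_0-y}-2\arctan\frac{2\delta'}y\,.$$
For $\beta\geq\delta$ we have $\int_0^{y_0}\arctan(\beta/y)\,dy\leq\beta(\pi/2+\log_+(y_0/\beta))\leq\beta L$. Therefore
$$\frac1\eps\int_0^\infty\xi_-(a,y)\tanh(Ty)\,dy\ \geq\ \log\cosh(Ty_0)-5\delta'L/\eps\,.$$
Let $\delta'\to\delta$ in \eqref{eq:up}. Then $|Ux_0|=|x(\pi-\delta)|\leq2\nu_*^T(2T/s)^{5s}|x_\infty|$. Together with \eqref{eq:start}, this proves Claim 8 and thus Theorem 3.\hfill$\square$

\section{Proof, third part: lower bounds}

For a $T$-periodic sequence, $\langle\cdot\rangle$ and $\GM(\cdot)$ denote the arithmetic and geometric means over a period.

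\subsection{The period of a general schedule}\label{sec:period}

The idea is that averaging over offsets turns one large gain into many, whereas a stable polynomial cannot have many roots near $0$. The random signs below deal with cancellation between gains of opposite sign.\medskip

\begin{pf}[Proof of Theorem 4(a)]
If $s\geq T-1$, the constant schedule $\langle\alpha\rangle$ is an $s$-average of $\alpha$, so $\nu_s\geq\mu$.

Now let $1\leq s\leq T$. Scale so that $\lp=1$. We may assume $\nu_s\leq1$. For $0<G\leq\kappa$ and $|z|=e/G$ we have $1+g(z)^2/2\leq\cosh g(z)\leq1+(1+e)/(dG)$, so $g(z)\leq4/\sqrt G$. Jensen's formula on this circle and \eqref{eq:BW} give, for every $s$-average $\gamma$,
\begin{equation}\label{eq:count}
\#\{t\bmod T:\ |\gamma_t|\geq G\}\ \leq\ 4T/\sqrt G\qquad(0<G\leq\kappa)\,.
\end{equation}

Put $m=\lfloor s/2\rfloor+1\leq T$, $\beta_t=\frac1m\sum_{j=0}^{m-1}\alpha_{t+j}$ and $\gamma_t=\frac1m\sum_{j=0}^{m-1}\beta_{t+j}$. Then $\gamma$ is an $s$-average. Let $G_1=\max_t|\gamma_t|=|\gamma_{t_0}|$ and $K=768\,T/s$. We claim that
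\begin{equation}\label{eq:G1}
\min(G_1/96,\ \kappa)\leq K^2\,.
\end{equation}
Assume $G_1>0$. With independent uniform signs $\sigma_j=\pm1$, define
$$Z_t=m^{-1/2}\sum_{j=0}^{m-1}\sigma_j\beta_{t+j}=\sum_{i=0}^{2m-2}k_i\,\alpha_{t+i}\,.$$
Each $k_i$ is $m^{-3/2}$ times a sum of at most $m$ signs. So $\mathbb E\|k\|_1\leq2$ and $\mathbb P(\|k\|_1>48)\leq1/24$.

The number $\mathbb EZ_t^2$ is the mean of $\beta^2$ over the window of length $m$ starting at $t$. For $t=t_0$ it is at least $G_1^2$. For each $0\leq j<m$, that window is covered by those starting at $t_0+j-m$ and $t_0+j$. Hence $\mathbb EZ_t^2\geq G_1^2/2$ for at least $m$ integers $t\in[t_0-m,t_0+m)$, which represent at least $m/2$ residues modulo $T$. For these $t$, the bound $\mathbb EZ_t^4\leq3(\mathbb EZ_t^2)^2$ and the Paley--Zygmund inequality give $\mathbb P(|Z_t|\geq G_1/2)\geq1/12$.

Some choice of signs therefore has $\|k\|_1\leq48$ and $|Z_t|\geq G_1/2$ for at least $m/48$ residues. Normalizing the positive and negative parts of $k$ gives at most two $s$-averages. One of them has modulus at least $G_1/96$ at $m/96\geq s/192$ residues or more. Now \eqref{eq:count} gives \eqref{eq:G1}.

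If $\kappa\leq192K^2$, then $\log(1/\nu_s)\leq y_0\leq30K/\kappa$ by \eqref{eq:y0}. Otherwise \eqref{eq:G1} gives $G_1\leq96K^2<\kappa/2$. Integrating \eqref{eq:count} over $0<G\leq G_1$ gives $\sum_{t=0}^{T-1}|\gamma_t|\leq8T\sqrt{G_1}\leq80TK$. Hence $\nu_s^T\geq|p_\gamma(1/\kappa)|\geq\exp(-160TK/\kappa)$.
\end{pf}

\subsection{The peaking of a general schedule}

If $\nu_1$ is close to $\nu_*$, then $\alpha$ and its two-step average have nearly the same second moment. This forces $\alpha$ to vary slowly, so that large gains come in long runs.\medskip

\begin{pf}[Proof of Theorem 4(b)]
Scale so that $\lm=1$, and put $\sigma=\log(\nu_1/\nu_*)\geq0$. For real $a$, let $\check a$ be the point of $[-1,1]$ nearest to $a$. Let $\hat a=a$ if $|a|\leq1$ and $\hat a=1/a$ otherwise. For $|z|=1$ we have $|1-az|=\max(1,|a|)\,|1-\hat az|$. By \eqref{eq:BW}, for every $1$-average $\gamma$ the function
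$$H(z)=\log\nu_1+g(z)-\langle\log_+|\gamma|\rangle-\langle\log|1-\hat\gamma z|\rangle$$
is nonnegative on the unit circle. It is harmonic in the disc, hence nonnegative there too. Its value at $0$ gives $\langle\log_+|\gamma|\rangle\leq\sigma$ and $H(0)\leq\sigma$.

In the disc, $g(z)=\Re\arcosh((c-z)/d)$. So $H$ is the real part of a power series whose coefficient of $z^2$ is $\frac12(\langle\hat\gamma^2\rangle-q)$, where $q=c\,\kappa^{-3/2}\geq1/(2\sqrt\kappa)$. By Carath\'eodory's inequality this coefficient has modulus at most $2H(0)$. Also $0\leq\check a^2-\hat a^2\leq2\log_+|a|$. Thus
\begin{equation}\label{eq:mom}
|\langle\check\gamma^2\rangle-q|\leq6\sigma\,.
\end{equation}
This applies to $\alpha$ itself and to $\gamma_t=\frac12(\alpha_t+\alpha_{t+1})$. Put $\beta_t=\frac12(\check\alpha_t+\check\alpha_{t+1})$. Since $|\check\gamma_t-\beta_t|\leq\min(2,|\gamma_t-\beta_t|)$, and $\min(2,a/2)\leq2\log(1+a)$ for $a\geq0$, we have
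$$|\check\gamma_t-\beta_t|\leq2\log_+|\alpha_t|+2\log_+|\alpha_{t+1}|\,.$$
Hence $|\langle\check\gamma^2\rangle-\langle\beta^2\rangle|\leq8\sigma$. With $\Delta_t=\check\alpha_{t+1}-\check\alpha_t$ we obtain $\langle\Delta^2\rangle=4(\langle\check\alpha^2\rangle-\langle\beta^2\rangle)\leq80\sigma$.

If $|\alpha_t|\geq\frac12\kappa^{-1/4}$, then $|1-\alpha_t\kappa|\geq\sqrt\kappa$. As $\Pi\leq\kappa^k$, at most $2k$ consecutive gains are that large. So $|\check\alpha_t|\leq\frac12\kappa^{-1/4}+\sum_{j=0}^{\lfloor2k\rfloor-1}|\Delta_{t+j}|$ for every $t$. Minkowski's inequality and \eqref{eq:mom} now give
$$\tfrac1{\sqrt2}\,\kappa^{-1/4}\leq\sqrt q\leq\tfrac12\kappa^{-1/4}+2k\sqrt{80\sigma}+\sqrt{6\sigma}\,.$$
Thus $21k\sqrt\sigma\geq0.2\,\kappa^{-1/4}$, and $\sigma\geq y_0/(25000\,k^2)$ by \eqref{eq:y0}.
\end{pf}

\subsection{Orderings of the Chebyshev gains}

Here we use two weakly coupled agents. The error can move between them and stay with whichever is about to apply the larger gains.

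\begin{st}{Lemma 13}
Let $\gamma$ be a positive schedule, let $r,\ell\geq1$ be integers and let $0<\eta\leq\frac12$. Put $\Gamma_t=\gamma_t\cdots\gamma_{t+r-1}$. Let $p_t$ and $q_t$ be the arithmetic means of $\Gamma_u$ and of $1/\Gamma_u$ over $t\leq u<t+\ell$. Then
$$\nu_r(\gamma)\ \geq\ \tfrac d2\,\GM(\gamma)\,(1-1.04\,\eta)\,\Big(1+\eta\ell\sqrt{\GM(p)\GM(q)}\Big)^{1/\ell}\,.$$
\end{st}

\begin{pf}
Take offsets $0$ and $r$, and $A=zF$ with $F=\left(\begin{smallmatrix}1&\eta\\\eta&1\end{smallmatrix}\right)$. Assumption 1 holds for $z\in[\lm/(1-\eta),\lp/(1+\eta)]$. This interval has length at least $2d(1-\eta\frac{\kappa+2}{\kappa-1})\geq2d(1-1.04\eta)$.

Let $D_t=\operatorname{diag}(\gamma_t,\gamma_{t+r})$ and $n=2\ell T$. The trace of the product of $n$ consecutive matrices $I-zD_tF$ is a polynomial in $z$, bounded in modulus by $2\nu_r(\gamma)^n$ on the interval. With $S_t=\operatorname{diag}(1,\Gamma_t)$ we have $D_t=\gamma_tS_{t+1}S_t^{-1}$. The coefficient of $z^n$ is therefore $\GM(\gamma)^n\,\Theta$, where
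$$\Theta=\operatorname{tr}(F_{t+n-1}\cdots F_t),\qquad F_u=S_u^{-1}FS_u=\begin{pmatrix}1&\eta\Gamma_u\\\eta/\Gamma_u&1\end{pmatrix}.$$
The number $\Theta$ does not depend on $t$.

Cut the product into $2T$ blocks of length $\ell$. The block starting at $u$ dominates $\left(\begin{smallmatrix}1&\eta\ell p_u\\\eta\ell q_u&1\end{smallmatrix}\right)$ entrywise. This bounds $\Theta$ below by a sum of positive monomials in the $p_{t+i\ell}$ and $q_{t+i\ell}$. Average over $t$ modulo $T$, and apply the inequality of arithmetic and geometric means to each monomial:
$$\Theta\geq\operatorname{tr}\begin{pmatrix}1&\eta\ell\GM(p)\\\eta\ell\GM(q)&1\end{pmatrix}^{2T}\geq\Big(1+\eta\ell\sqrt{\GM(p)\GM(q)}\Big)^{2T}.$$
Chebyshev's inequality finishes the proof.
\end{pf}

For the Chebyshev gains in any order, $\prod_t\alpha_t^{-1}=2(d/2)^T\cosh(T\arcosh(c/d))$. Write $\chi=\frac d2\GM(\alpha)$. This identity, its logarithmic derivative in $c$, and \eqref{eq:y0} give
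\begin{equation}\label{eq:cheb}
\tfrac12\nu_*^T\leq\chi^T\leq1\,,\qquad d\,\langle\alpha\rangle=\frac{\tanh(Ty_0)}{\sinh y_0}\geq\frac{\min(T,\sqrt\kappa)}3\,.
\end{equation}

\begin{pf}[Proof of Theorem 5(a)]
Let $r=\lceil s/3\rceil$ and $\gamma_t=\frac1{2r-1}\sum_{j=0}^{2r-2}\alpha_{t+j}$. Since $3r-2\leq s$, Proposition 7(b) gives $\nu_r(\gamma)\leq\nu_s$. Also $\GM(\gamma)\geq\GM(\alpha)$. Apply Lemma 13 with $\ell=T$ and $\eta=1/(2T)$, so that $p$ and $q$ are constant.

The sums defining $\gamma_t,\dots,\gamma_{t+r-1}$ all contain $\alpha_{t+r-1},\dots,\alpha_{t+2r-2}$. Hence $\Gamma_t$ is at least the $r$th power of half the mean of these $r$ gains, and convexity gives $p=\langle\Gamma\rangle\geq(\langle\alpha\rangle/2)^r$. Moreover $q=\langle1/\Gamma\rangle\geq\GM(\gamma)^{-r}$. Using $(1-0.52/T)^T\geq0.48$ and \eqref{eq:cheb},
$$\nu_s^T\ \geq\ 0.24\,\big(\tfrac d2\big)^T\GM(\gamma)^{T-r/2}\Big(\frac{\langle\alpha\rangle}2\Big)^{r/2}\ \geq\ 0.24\,\chi^T\Big(\frac{d\langle\alpha\rangle}4\Big)^{r/2}\ \geq\ \frac{\nu_*^T}9\Big(\frac{\min(T,\sqrt\kappa)}{12}\Big)^{s/6}.$$
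Thus $\nu_s\leq1$ implies
$$\frac s6\log\frac{\min(T,\sqrt\kappa)}{12}\ \leq\ \frac{2.1\,T}{\sqrt\kappa}+\log9\,.$$
When $T$ and $\kappa$ exceed a large absolute constant, this excludes $T\leq\sqrt\kappa$ and then gives (a).
\end{pf}

\begin{pf}[Proof of Theorem 5(b)]
Apply Lemma 13 with $\gamma=\alpha$, $r=1$ and $\ell=1+\lceil25\log\Pi\rceil$. Write $1/\alpha_u=w(\theta_u)$. The expansion $\log|\cos\theta-\cos\psi|=-\log2-\sum_{n\geq1}\frac2n\cos n\theta\cos n\psi$ gives
$$\int_0^\pi\log|1-\alpha_uw(\psi)|\,\frac{1+\cos\psi}\pi\,d\psi=\log\frac d{2w(\theta_u)}-\cos\theta_u\,.$$
The weight is a probability density, and $\cos\theta_u\leq w(\theta_u)/d-1$. Averaging over $t\leq u<t+\ell$ and using concavity of the logarithm, we get
$$\frac1{25}\ \geq\ \frac{\log\Pi}\ell\ \geq\ \log\frac d{2q_t}+1-\frac{q_t}d\,.$$
The right side decreases in $q_t$ and exceeds $0.045$ at $q_t=2d/3$. So $q_t>2d/3$ for all $t$. Also $\GM(p)\geq\GM(\alpha)=2\chi/d$, and $\chi\geq0.96$ for large $T$ and $\kappa$ by \eqref{eq:cheb}. Hence $\sqrt{\GM(p)\GM(q)}\geq1.13$. With $\eta=1/(25\ell)$, Lemma 13 yields
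$$1\geq\nu_1^\ell\geq\chi^\ell\,(1-0.0416)(1+0.0452)\geq\chi^\ell e^{0.001}\,.$$
We saw above that $T>\sqrt\kappa$, so $\log(1/\chi)\leq y_0+(\log2)/T\leq3/\sqrt\kappa$. Therefore $\ell\geq\sqrt\kappa/3000$, which gives (b).
\end{pf}

\section{Example}

The constants in Theorem 5 are large, but the effect is already visible for moderate $\kappa$. Take two agents with offsets $0$ and $1$, joined by a link of weight $\lambda/2$. At time $t$ their disagreement is multiplied by $1-\lambda\gamma_t$, with $\gamma_t=\frac12(\alpha_t+\alpha_{t+1})$.

Let $T\geq2$ be a power of two and use the ordering of Lebedev and Finogenov \cite{LF,AGZ}. It places the gains in consecutive pairs $1/(c\pm d\cos\theta)$. Hence $\gamma_t=c\,\alpha_t\alpha_{t+1}$ for even $t$, while $\gamma_t\geq\sqrt{\alpha_t\alpha_{t+1}}$ for odd $t$. So $\prod_t\gamma_t\geq c^{T/2}\prod_t\alpha_t^{3/2}$. Chebyshev's inequality and \eqref{eq:cheb} give
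$$\nu_1^T\ \geq\ \max_{[\lm,\lp]}|p_\gamma|\ \geq\ 2\,(2c/d)^{T/2}\chi^{3T/2}\ \geq\ 2^{(T-1)/2}\,\nu_*^{3T/2}\,.$$
For $\kappa\geq400$ the right side exceeds $1$ at every such $T$. This ordering therefore diverges for some admissible link weight, however long the period.

For instance, let $\kappa=400$ and $T=8192$, so that $\mu\approx0.995$ and $\nu_*\approx0.905$. The ordering of Lebedev and Finogenov has $\nu_1>1.2$. By Theorem 3, the same gains in increasing order have $\nu_1<0.92$.

\section{Conclusion}

In exact arithmetic, the optimal rate of \cite{Sar} can be approached with no state memory and with only approximate agreement on the position in the gain cycle. Under a one-tick offset, however, no family of periodic schedules does so with bounded peaking. The scheme with one memory slot has the rate $\nu_*$, ignores offsets, and has an impulse response bounded by $(t+1)\nu_*^t$ on each nonzero mode. In this precise sense, a memory slot is a stronger resource than a time-varying gain.

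Three questions remain open for general schedules. We do not know whether the factor $\log\kappa$ between Theorem 3 and Theorem 4(a) can be removed. We do not know whether the partial acceleration that Theorem 4(a) allows for short periods can be attained. Finally, we have proved that exponential peaking is necessary only for orderings of the Chebyshev gains. A schedule that gives up a constant fraction of the exponent might avoid it.

\end{document}
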